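# What Makes a Composition Hard to Learn? The Locus of Influence, Level by Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Ram, Klinger and Gray measure the complexity of a compositional function by its locus of influence (LoI), and relate it to generalization when the computation graph is a known binary tree. We ask whether the LoI determines how many examples are needed to learn the shared span processor. For a $d$-dimensional Euclidean latent space, we determine this number up to logarithmic factors for every binary tree and every Lipschitz constant $c\ge1$. It is governed by how the LoI is distributed over the levels of the tree. For fixed $c>1$, only the total LoI matters. At $c=1$, all trees on $L$ tokens have the same LoI, yet a recurrence needs $\Theta(L^{(3d-1)/2})$ examples and a balanced tree needs $\Theta(L^{2d})$. These results allow arbitrary token embeddings. With a fixed finite dictionary, the recurrence needs $\tilde\Theta(L^{(d-1)/2})$ examples, less than the square root of the usual covering bound, while the balanced tree can still need $\tilde\Theta(L^{2d})$.

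## 1 Introduction

Ram et al. (2024) describe a sequence model by a token encoder, a computation DAG (cDAG), a span processor $g$ shared by all nodes, and a read-out function. If $g$ is $c$-Lipschitz in each argument, the LoI of a token is the sum of $c^{|P|}$ over its paths $P$ to the output. Their generalization theorem treats a known, tree-shaped cDAG and gives a bound proportional to the largest LoI.

This is an upper bound, so it leaves open *whether two cDAGs with the same LoI are equally hard to learn*. The question is sharpest at $c=1$, where a model can retain information indefinitely without amplifying perturbations. There, every binary tree on $L$ tokens receives the same five complexity parameters $(k,q,m,\boldsymbol\delta,\boldsymbol\beta)=(2,1,1,1,1/L)$.

**Our contributions.**

- We define an *effective LoI* $\kappa$, computed from the LoI carried by each level of the cDAG.
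- We prove that the minimax risk with $N$ examples is $\min\{1,\kappa N^{-1/(2d)}\}$ up to logarithmic factors, uniformly over binary trees and $c\ge1$.
- We show that $\kappa$ is equivalent to the total LoI for fixed $c>1$, but not at $c=1$. The recurrence, which is exponentially hard for $c>1$, becomes the easiest tree at $c=1$, and the balanced tree becomes the hardest.
- For finite dictionaries, we find the exact exponent $(d-1)/2$ of the sample complexity of nonexpansive recurrences.

## 2 Related Work

The closest work is Theorem 2 of Ram et al. (2024), whose learning problem we adopt. Their bound makes a distributional assumption and contains a distribution-dependent factor $C_N$. Our bounds are distribution-free and two-sided.

Compositions are usually covered by approximating each constituent uniformly and propagating the errors through Lipschitz constants (Bartlett et al., 2017; Schmidt-Hieber, 2020; Jacot et al., 2025; Sonoda et al., 2025). This can give the optimal rate in $N$ for a fixed graph. Combined with the entropy of Lipschitz classes (Kolmogorov and Tikhomirov, 1959), it gives sample complexity $O(L^{2d})$ for every tree at $c=1$, and $O(L^d)$ for a recurrence over a finite dictionary. We determine on which trees this argument loses a power of $L$, and which power it loses.

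Kocabay et al. (2026) bound the complexity of trees built from a fixed vocabulary of Lipschitz operators. Pan et al. (2024) compute the entropy of systems with fading memory, which nonexpansive recurrences need not have. Joshi et al. (2025) study end-to-end learning of an iterated next-token generator. We know of no earlier matching bounds in the shape of the graph for a shared Lipschitz map.

Lemma 1 uses an idea from Euclidean Steiner spanners (Le and Solomon, 2019): a path can be routed through a sparse set of points because a small sideways detour costs only second-order length. Our grid counting and bump functions follow Kolmogorov and Tikhomirov.

## 3 Defining the Effective Locus of Influence

Let $\mathcal H$ be the closed unit ball of $\mathbb R^d$, with Euclidean norm $|\cdot|$. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$ unless indicated otherwise.

A cDAG $D$ will be a full binary tree with $L\ge2$ sources, directed toward its sink. Each non-source node has two ordered *parents*. Sources have level $0$, and any other node has level one more than the larger level of its parents. We fix a dictionary $\mathcal I$ and a position-independent encoder $e:\mathcal I\to\mathcal H$. We call the encoder *full* if it is onto.

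**Definition 1 (Function class).** Let $c\ge1$. A *span processor* is a map $g:\mathcal H^2\to\mathcal H$ that is $c$-Lipschitz in each argument. A *read-out* is a $1$-Lipschitz map $h:\mathcal H\to[0,1]$. The class $\mathcal F=\mathcal F(D,c)$ consists of all functions
$$f(X)=h\big(g^{\otimes D}(e(x_1),\dots,e(x_L))\big),\qquad X\in\mathcal I^L,$$
where $g^{\otimes D}$ applies $g$ at every non-source node and returns the value at the sink.

For any node $n$, put $\delta(n)=c^{|P|}$, where $P$ is its path to the sink. For a source, this is the absolute LoI of Ram et al.

**Definition 2 (Effective LoI).** Let $\Delta_l$ be the sum of $\delta(n)$ over the nodes at level $l$. The *effective LoI* is
$$\kappa=c\,\max_{l\ge1}\ l^{\alpha}\Delta_l,\qquad \alpha=\frac{3d-1}{4d}.$$

The total LoI of the sources is $\Delta_0=\boldsymbol\delta/\boldsymbol\beta$, where $\boldsymbol\delta$ and $\boldsymbol\beta$ are the largest absolute and relative LoI. For upper bounds, we replace the maximum in $\kappa$ by a sum over dyadic levels:
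$$\kappa_j=c\,2^{j\alpha}\Delta_{2^j},\qquad \bar\kappa=\Big(\sum_{j\ge0}\kappa_j^{\theta}\Big)^{1/\theta},\qquad\theta=\frac{2d}{2d+1}.$$
The two versions agree up to a logarithmic factor (Appendix A):
$$\kappa/2\le\bar\kappa\le(1+\log_2L)^{3/2}\,\kappa. \tag{1}$$

**Example 1.** The *recurrence* $g(\cdots g(g(e_1,e_2),e_3)\cdots,e_L)$, with $e_i=e(x_i)$, has $\Delta_l=c^{L-1-l}$ for $1\le l<L$.

**Example 2.** The *balanced tree*, with $L$ a power of two, has $\Delta_l=L\,2^{-l}c^{\log_2L-l}$ for $l\le\log_2L$.

**Definition 3 (Learning setup).** The learner knows $e,D,c$. It receives $N$ independent inputs from a distribution $\mathcal P$, labeled by some $f\in\mathcal F$. Let $R(\hat f)=\mathbb E_X|\hat f(X)-f(X)|$, with empirical version $R_N(\hat f)$. The minimax risk and the uniform generalization gap are
$$\mathfrak M_N=\inf_{\text{learners}}\ \sup_{\mathcal P,f}\ \mathbb E\,R(\hat f),\qquad \mathfrak G_N=\sup_{\mathcal P,f}\ \mathbb E\sup_{\hat f\in\mathcal F}|R(\hat f)-R_N(\hat f)|.$$
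The *sample complexity* $N^*(\varepsilon)$ is the least $N$ with $\mathfrak M_N\le\varepsilon$.

We write $\mathcal N(\varepsilon)$ for the covering number of $\mathcal F$ in the supremum norm. A set of inputs is *$\varepsilon$-shattered* if $\mathcal F$ realizes every labeling of it by the values $\frac12\pm\varepsilon$.

## 4 Existing Models and Their Sample Complexity

We first evaluate $\kappa$ and then show that it governs learning. All proofs are in the appendices.

### 4.1 Expansive Composition

**Proposition 1.** For fixed $c>1$ and every $D$, we have $\kappa\asymp_c\bar\kappa\asymp_c\boldsymbol\delta/\boldsymbol\beta$.

In this regime $\Delta_l$ decays geometrically, so only the lowest levels matter.

### 4.2 Nonexpansive Composition

At $c=1$, the quantity $\Delta_l$ counts the nodes at level $l$, and $\boldsymbol\delta/\boldsymbol\beta=L$ for every tree.

**Proposition 2.** Let $c=1$. Every $D$ satisfies $L^\alpha\lesssim\kappa\lesssim\bar\kappa\lesssim L$. The recurrence has $\kappa\asymp\bar\kappa\asymp L^\alpha$, and the balanced tree has $\kappa\asymp\bar\kappa\asymp L$.

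**Proposition 3.** Let $c=1+t/L$ with $1\le t\le\sqrt L$. The recurrence has $\kappa\asymp \exp(t)(L/t)^\alpha$, and the balanced tree has $\kappa\asymp L$.

The two models therefore exchange places at $c-1=\big(\frac{d+1}{4d}+o(1)\big)\frac{\ln L}{L}$.

### 4.3 Discussion

Our main result identifies the size of $\mathcal F$ at every small scale. Put $\varepsilon_0=1/(768d)$.

**Theorem 1.** For every $D$ and every $c\ge1$:

(a) For any encoder and $0<\varepsilon\le1$, we have $\log\mathcal N(\varepsilon)\lesssim(\bar\kappa/\varepsilon)^{2d}$.

(b) For a full encoder and $0<\varepsilon\le\varepsilon_0$, there is an $\varepsilon$-shattered set of size $\gtrsim(\kappa/\varepsilon)^{2d}$.

The exponent $\alpha$ has a geometric explanation. Take $c=1$ and a path of $\ell$ nodes, along which $g$ combines a running state with a side input. To change the output by a constant, $g$ can exploit:

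- detail of size $1/\ell$ in the $d$ coordinates of the side input;
- detail of size $1/\sqrt\ell$ in $d-1$ coordinates of the state;
- only coarse detail in the remaining direction, where the change accumulates.

This gives $\ell^{d+(d-1)/2}=\ell^{2d\alpha}$ independent choices. Part (a) shows that varying the direction of accumulation gains nothing further.

**Theorem 2.** For every $D$, every $c\ge1$ and a full encoder,
$$\min\{1,\kappa N^{-1/(2d)}\}\ \lesssim\ \mathfrak M_N\ \le\ \mathfrak G_N\ \lesssim\ \bar\kappa N^{-1/(2d)},$$
with an additional factor $\log(2N)$ on the right if $d=1$. For every $d$ and fixed $0<\varepsilon\le\varepsilon_0/4$,
$$\kappa^{2d}\lesssim_\varepsilon N^*(\varepsilon)\lesssim_\varepsilon\bar\kappa^{2d}.$$
The upper bounds hold for any encoder.

The separation between trees does not depend on having a continuum of tokens. A finite dictionary can widen it.

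**Theorem 3.** Let $c=1$ and $d\ge2$. Fix $\varepsilon>0$ sufficiently small in terms of $d$, and let $L\to\infty$. Constants may depend on $d$, $\varepsilon$ and the encoder.

(a) For every finite dictionary with a nonconstant encoder, the recurrence satisfies
$$L^{(d-1)/2}/\log L\ \lesssim\ N^*(\varepsilon)\ \lesssim\ L^{(d-1)/2}\log L.$$

(b) There is an encoder on $d+3$ tokens, independent of $L$, for which the balanced tree satisfies
$$L^{2d}/(\log L)^{O_d(1)}\ \lesssim\ N^*(\varepsilon)\ \lesssim\ L^{2d}.$$

**Table 1.** Order of the sample complexity at fixed accuracy. The last column uses the encoder of Theorem 3(b) and omits logarithmic factors. The other entries are tight up to constants.

| Model | Fixed $c>1$, full encoder | $c=1$, full encoder | $c=1$, finite dictionary |
|---|---|---|---|
| Recurrence | $c^{2dL}$ | $L^{(3d-1)/2}$ | $L^{(d-1)/2}$ |
| Balanced tree | $L^{2d(1+\log_2c)}$ | $L^{2d}$ | $L^{2d}$ |

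## 5 Conclusion

The total LoI determines the sample complexity of a tree-shaped composition for fixed $c>1$. At $c=1$ it does not, and its distribution over the levels supplies the missing information. Our bounds concern the number of examples and do not provide an efficient learning algorithm. We leave open the logarithmic gap (1), the range $c<1$, and finite dictionaries on general trees.

## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
- A. Jacot, S. H. Choi, Y. Wen. How DNNs break the curse of dimensionality: compositionality and symmetry learning. *ICLR*, 2025.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.
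- Ş. T. Kocabay, T. R. Akkuş, K. Yalçın. Sample complexity of scientific discovery: PAC learnability of compositional function trees. arXiv:2606.29331, 2026.
- A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- H. Le, S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.
- Y. Pan, C. Hutter, H. Bölcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.
- P. Ram, T. Klinger, A. G. Gray. What makes models compositional? A theoretical view: with supplement. arXiv:2405.02350, 2024.
- J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
- S. Sonoda, Y. Hashimoto, I. Ishikawa, M. Ikeda. Why and when deep is better than shallow: implementation-agnostic state-transition model of deep learning. arXiv:2505.15064, 2025.

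## A Technical Details for §3 and §4

For each non-source node, fix a *main parent* exactly one level below it. Distinct nodes have distinct main parents, and the LoI of a parent is $c$ times that of its child. Hence
$$\Delta_{l+1}\le\Delta_l/c. \tag{2}$$
Rounding $l$ down to a power of two gives $\kappa\le2\max_j\kappa_j\le2\bar\kappa$. At most $1+\log_2L$ of the $\kappa_j$ are nonzero, each is at most $\kappa$, and $1/\theta\le3/2$. This proves (1).

*Proof of Proposition 1.* By (2), $\Delta_l\le c^{1-l}\Delta_1$, so $c\Delta_1\le\kappa\le2\bar\kappa\lesssim_c\Delta_1$. A node at level $1$ has two source parents, and any other node has at most two. Therefore
$$2c\Delta_1\le\Delta_0\le2c\sum_{l\ge1}\Delta_l\le\frac{2c^2}{c-1}\Delta_1.\qquad\square$$

*Proof of Proposition 2.* We have
$$L-1=\sum_{l\ge1}\Delta_l\le\kappa\sum_{l=1}^Ll^{-\alpha}\le4\kappa L^{1-\alpha}.$$
By (2), $l\Delta_l\le L$. Thus $\kappa_j\le L2^{-j(1-\alpha)}$, and $\bar\kappa\lesssim L$. For the recurrence, the nonzero $\kappa_j$ equal $2^{j\alpha}$, so $\bar\kappa\lesssim L^\alpha$. For the balanced tree, $\kappa\ge\Delta_1=L/2$. $\square$

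*Proof of Proposition 3.* In this range, $\ln c\asymp t/L$ and $c^L\asymp\exp(t)$. For the recurrence,
$$\kappa=c^L\max_{1\le l<L}l^\alpha c^{-l}\asymp\exp(t)(L/t)^\alpha.$$
For the balanced tree, the maximum is at $l=1$, and $\kappa=Lc^{\log_2L}/2\asymp L$. $\square$

## B Technical Details for Theorem 1

Let $\Pi$ be the Euclidean projection onto $\mathcal H$. It is $1$-Lipschitz.

### B.1 The upper bound

Fix $\ell\ge1$ and $0<\rho\le1$, and put $\eta=\rho/\ell$.

**Lemma 1.** There is a set $A\subset\mathbb R^d$ with $|A|\lesssim\rho^{-d}\ell^{(d-1)/2}$ such that, for all $u,u'\in\mathcal H$, some $p\in A$ satisfies
$$|u-p|+|p-u'|\le\max\{|u-u'|,\,4\sqrt d\,\rho\}+\sqrt d\,\eta.$$

*Proof.* Put $t=\rho/\sqrt\ell$. Let $A$ consist of the points of $[-2,2]^d$ with one coordinate in $\rho\mathbb Z$ and all the others in $t\mathbb Z$. Then $|A|\le d(5/\rho)(5/t)^{d-1}$. Write $T=|u-u'|$.

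If $T<3\sqrt d\rho$, choose $p\in A$ within $\sqrt d\rho/2$ of $u$. The left side is then at most $4\sqrt d\rho$.

Otherwise, some coordinate of $u-u'$ has magnitude at least $3\rho$. The middle third of the segment $[u,u']$ therefore contains a point $o$ with that coordinate in $\rho\mathbb Z$. Rounding the other coordinates gives $p=o+w\in A$ with $|w|^2\le dt^2/4=d\rho\eta/4$. For $x\ne0$,
$$|x+w|\le\frac{|x+w|^2+|x|^2}{2|x|}=|x|+\frac{\langle x,w\rangle}{|x|}+\frac{|w|^2}{2|x|}.$$
Apply this to $x=o-u$ and $x=o-u'$. These vectors point in opposite directions, so the linear terms cancel. Both have length at least $T/3$, so
$$|u-p|+|p-u'|\le T+3|w|^2/T\le T+\sqrt d\eta.\qquad\square$$

**Lemma 2.** The span processors can be partitioned into $\exp\big(O_d((\ell^\alpha/\rho)^{2d})\big)$ classes with the following property. If $g,g'$ lie in one class, then for all $u,u',v,v'\in\mathcal H$,
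$$|g(u,v)-g'(u',v')|\le c\Big(\max\{|u-u'|,4\sqrt d\rho\}+|v-v'|+3\sqrt d\eta\Big). \tag{3}$$
The same bound holds for $|g(v,u)-g'(v',u')|$.

*Proof.* Extend $g$ to $\mathbb R^d\times\mathbb R^d$ as $g(\Pi u,\Pi v)$. Let $G=\eta\mathbb Z^d\cap[-2,2]^d$. For every $p\in A$ and $w\in G$, record $g(p,w)$ and $g(w,p)$, rounding each coordinate down to a multiple of $c\eta$. Processors with the same record form a class.

To count records, fix $p$ and traverse a spanning tree of the grid $G$. The first rounded value has at most $(4/\eta)^d$ possibilities. Values at adjacent grid points differ by at most $c\eta$, so each later rounded value has at most $3^d$ possibilities. The logarithm of the number of records is thus
$$\lesssim|A|\eta^{-d}\lesssim\rho^{-2d}\ell^{(3d-1)/2}=(\ell^\alpha/\rho)^{2d}.$$

For (3), take $p$ from Lemma 1 and $w\in G$ within $\sqrt d\eta/2$ of $v$. Passing through $g(p,w)$ and $g'(p,w)$ bounds the left side by
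$$c(|u-p|+|p-u'|)+c(|v-w|+|w-v'|)+c\sqrt d\eta.$$
Now use Lemma 1 and $|v-w|+|w-v'|\le|v-v'|+\sqrt d\eta$. The other order of arguments is symmetric. $\square$

*Proof of Theorem 1(a).* For each $j$ with $\kappa_j>0$, put
$$\epsilon_j=\varepsilon(\kappa_j/\bar\kappa)^\theta,\qquad\rho_j=\frac{\epsilon_j}{c\Delta_{2^j}}.$$
Then $\sum_j\epsilon_j=\varepsilon$ and $\rho_j\le1$. Take the common refinement of the partitions of Lemma 2 for $(\ell,\rho)=(2^j,\rho_j)$. Since $2d(1-\theta)=\theta$, the logarithm of its size is
$$\lesssim\sum_j(\kappa_j/\epsilon_j)^{2d}=(\bar\kappa/\varepsilon)^{2d}.$$

Run two processors from one class on the same input. Set $E(n)=0$ at sources. At a node $n$ of level $l\in[2^j,2^{j+1})$, with main parent $n'$ and other parent $n''$, set
$$E(n)=c\Big(E(n')+E(n'')+3\sqrt d\,\rho_j2^{-j}+4\sqrt d\,\rho_j\mathbf 1[l=2^j]\Big).$$
Since $c\ge1$, induction along main parents gives $E(n)\ge4\sqrt d\rho_j$ throughout this range of levels.

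We claim that the two values at $n$ differ by at most $E(n)$. Argue by induction, applying (3) with the main parent inside the maximum. If $l=2^j$, that maximum is at most $E(n')+4\sqrt d\rho_j$. If $l>2^j$, then $n'$ lies in the same range of levels, so the maximum is at most $E(n')$. This proves the claim.

Unrolling the recursion and using (2),
$$E(\text{sink})=c\sqrt d\sum_j\rho_j\Big(4\Delta_{2^j}+3\cdot2^{-j}\sum_{2^j\le l<2^{j+1}}\Delta_l\Big)\le7\sqrt d\,\varepsilon.$$
The read-outs split into $\exp(O_d(\varepsilon^{-d}))$ classes of uniform diameter at most $\varepsilon$ (Kolmogorov and Tikhomirov, 1959). Since $\bar\kappa\ge1$, the class $\mathcal F$ is covered by $\exp\big(O_d((\bar\kappa/\varepsilon)^{2d})\big)$ sets of diameter at most $(7\sqrt d+1)\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

The partition depends on $D$ only through the numbers $\Delta_{2^j}$. Part (a) therefore also holds for a known input-dependent tree $D(X)$, with each $\Delta_l$ replaced by its maximum over $X$.

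### B.2 A family of span processors

We repeatedly use a gluing fact: *a finite sum of $\lambda$-Lipschitz maps on a normed space, vanishing outside pairwise disjoint open sets, is $\lambda$-Lipschitz.* Indeed, a segment joining two of the open sets contains a point in neither, where both maps vanish.

Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis. Put
$$r=\frac1{32d},\qquad Q=[-r,r]^d,\qquad v^*=\tfrac34\mathbf b_1,$$
so that $\varepsilon_0=r/24$. Let $\pi$ clip each coordinate to $[-r,r]$. Define
$$\tau_b(v)=\frac v{|v|}\min\{|v|,(2b-|v|)_+\},\qquad\chi(v)=\min\{1,(2-8|v|)_+\},$$
$$\Phi(u)=\Pi\big(u+(c-1)\tau_{r/16}(u)\big),$$
with $\tau_b(0)=0$. The radial and tangential derivatives of $\tau_b$ have magnitude at most $1$. Hence $\tau_b$ is $1$-Lipschitz and $\Phi$ is $c$-Lipschitz. Moreover,
$$\Phi(u)=u\ \text{ if } r/8\le|u|\le1,\qquad\Phi(u)=cu\ \text{ if } c|u|\le r/16. \tag{4}$$
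Also $\Phi(\mathcal H)=\mathcal H$, because $\Phi$ maps each radius of $\mathcal H$ continuously into itself and fixes its endpoints.

Call $K:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ an *instruction* if $|K|\le1/16$, the map $K$ is $\frac12$-Lipschitz in its second argument, and $u\mapsto u+K(u,v)$ is $1$-Lipschitz for every $v$.

**Lemma 3.** For any instructions $K,K'$, the map
$$g(u,v)=\Phi\big(u+\tau_{1/4}(v)+\chi(v-v^*)K(u,v)+\chi(v+v^*)K'(u,v)\big)$$
is a span processor. It satisfies
$$g(u,v)=\Phi(u+v)\quad\text{whenever }|v|\le1/4. \tag{5}$$

*Proof.* As functions of $v$, the last three summands vanish outside the disjoint open balls $B(0,\frac12)$ and $B(\pm v^*,\frac14)$. Each is $1$-Lipschitz: for the last two, the constant is at most $8\cdot\frac1{16}+\frac12$. Gluing shows that the argument of $\Phi$ is $1$-Lipschitz in $v$.

For fixed $v$, that argument is a translate of a convex combination of $u$, $u+K(u,v)$ and $u+K'(u,v)$. So it is also $1$-Lipschitz in $u$. Identity (5) follows from the definitions. $\square$

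We next build an instruction that stores a table of signs. Write $u=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Fix an integer $\ell\ge1$ and a number $a>0$ with $a\ell\le r/12$. Define a norm and a box by
$$\|(s,z,v)\|=\frac{|s|}{\ell}+\frac{|z|}{\sqrt\ell}+|v|,\qquad W=[\tfrac r2,\tfrac{3r}4]\times[0,\tfrac r2]^{d-1}\times\big(v^*+[0,\tfrac r2]^d\big).$$
Let $\Omega\subset W$ have pairwise distances at least $6a$ in this norm. For $\sigma\in\{\pm1\}^\Omega$, put
$$\psi(u,v)=\sum_{\omega\in\Omega}\sigma_\omega\min\Big\{a,\ \tfrac12\big(3a-\|(u,v)-\omega\|\big)_+\Big\},$$
$$K_\sigma(u,v)=\big(-\pi(s)/\ell+\psi(u,v),\ -\pi(z)\big).$$

**Lemma 4.** The map $K_\sigma$ is an instruction. Let $g_\sigma$ be the processor of Lemma 3 with $K=K_\sigma$ and any instruction $K'$. For $\omega=(s_0,z_0,v_0)\in\Omega$ and $|y|\le a\ell$,
$$g_\sigma\big((s_0+y,z_0),v_0\big)=\Phi\big((1-1/\ell)(s_0+y)+\sigma_\omega a,\ 0\big). \tag{6}$$

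*Proof.* We have $|\psi|\le a$, and gluing shows that $\psi$ is $\frac12$-Lipschitz for $\|\cdot\|$. Thus $|K_\sigma|\le r\sqrt d+a\le1/16$, and $K_\sigma$ is $\frac12$-Lipschitz in $v$.

Since $3a\ell\le r/4$, the function $\psi(\cdot,v)$ vanishes outside the interior of $Q$. On that outer region, $u+K_\sigma(u,v)$ acts on each coordinate by a $1$-Lipschitz function. On $Q$ it equals $((1-1/\ell)s+\psi,0)$. Its values at $u,u'\in Q$ therefore differ by at most
$$\Big(1-\frac1{2\ell}\Big)|s-s'|+\frac1{2\sqrt\ell}|z-z'|\le|u-u'|.$$
The last step is Cauchy–Schwarz, using $(1-\frac1{2\ell})^2+\frac1{4\ell}\le1$. Splitting an arbitrary segment where it enters and leaves $Q$ proves the global Lipschitz bound.

Finally, at the point in (6) we have $(s_0+y,z_0)\in Q$, $\chi(v_0-v^*)=1$ and $\psi=\sigma_\omega a$. $\square$

### B.3 The lower bound

*Proof of Theorem 1(b).* We make many disjoint paths read the same table entry repeatedly, and then add their results. Take $K'=0$.

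**Choosing paths.** Let $l$ attain the maximum defining $\kappa$. From each node at level $l$, follow main parents down to a source. These paths lie in disjoint subtrees, and each has $l$ non-source nodes.

Call such a node *left* if its main parent is its first argument, and *right* otherwise. On each path, one type occurs at least $l/2$ times. Reversing the argument order at all nodes does not change $\mathcal F$. We may therefore retain a family of paths, each with at least $l/2$ left nodes, whose top nodes have total LoI at least $\Delta_l/2$.

Put $\ell=\max\{1,\lfloor l/4\rfloor\}$, so that $\ell\ge l/7$. On each retained path, mark the lowest $2\ell$ left nodes if $\ell\ge2$, and only the lowest left node if $\ell=1$. Let $\Lambda$ be the sum of $c\,\delta(n)$ over the highest marked node $n$ of each path. Then
$$\Lambda\ge\max\{1,\,c\Delta_l/2\}.$$

**Choosing the table.** Define $y_0=0$ and $y_{t+1}=(1-1/\ell)y_t+a$. Then $0\le y_t\le a\ell$, and
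$$y_\ell=a\ell\big(1-(1-1/\ell)^\ell\big)\ge a\ell/2.$$
Choose $a$ so that $\Lambda y_\ell=\varepsilon$. This gives $a\ell\le2\varepsilon/\Lambda\le r/12$, as required.

Let $\Omega$ be the product grid in $W$ that starts at its lowest corner and has steps $6a\ell$, $6a\sqrt\ell$ and $6a$ in the coordinates of $s$, $z$ and $v$, respectively. Then
$$|\Omega|\gtrsim a^{-2d}\ell^{-(d+1)/2}\gtrsim(\Lambda\ell^\alpha/\varepsilon)^{2d}\gtrsim(\kappa/\varepsilon)^{2d}.$$

**Choosing inputs.** Any subtree can be made to output any prescribed point of $\mathcal H$, independently of $\sigma$. To see this, give the value $u$ to the source reached by always following first arguments, and $0$ to the other sources. By (5), the output is an iterate of $\Phi$ applied to $u$, and $\Phi$ maps $\mathcal H$ onto itself.

For $\omega=(s_0,z_0,v_0)\in\Omega$, define the input $X_\omega$ as follows.

- The source of each retained path holds $(s_0,z_0)$.
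- Counting from below, the side subtree of each odd-numbered marked node outputs $v_0$.
- The side subtree of each even-numbered marked node outputs $(s_0/\ell,z_0)$, except that the last outputs $(s_0/\ell-s_0,0)$.
- All remaining sources hold $0$.

**Evaluating a path.** Suppose $\ell\ge2$. We claim that the value after $t<\ell$ pairs of marked nodes is $(s_0+\sigma_\omega y_t,z_0)$. This holds for $t=0$. Given the claim for $t$, equation (6) shows that the next marked node applies $\Phi$ to
$$\big((1-1/\ell)s_0+\sigma_\omega y_{t+1},\ 0\big).$$
This point and the points in the claim lie in $Q$ and have first coordinate at least $r/4-r/12=r/6$. By (4), $\Phi$ fixes them. By (5), unmarked nodes of either type pass them on unchanged. The following marked node adds its side input, again by (5), which proves the claim.

The last marked node cancels the offset and outputs $\Phi(\sigma_\omega y_\ell\mathbf b_1)$. If $\ell=1$, equation (6) gives the same output directly.

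**Adding the paths.** From the last marked nodes onward, (4) and (5) make each node add its inputs and multiply by $c$, provided the result has norm at most $r/16$. All contributions have the same sign and $c\ge1$, so every such result has norm at most $\Lambda y_\ell=\varepsilon\le r/16$. The sink therefore holds $\sigma_\omega\varepsilon\mathbf b_1$.

Let $h(s,z)$ be $\frac12+s$ clipped to $[0,1]$. With processor $g_\sigma$, the output on $X_\omega$ is $\frac12+\sigma_\omega\varepsilon$. Hence $\{X_\omega\}_{\omega\in\Omega}$ is $\varepsilon$-shattered. $\square$

## C Technical Details for Theorem 2

**Lemma 5.** (i) If some set of at least $2N$ inputs is $\varepsilon$-shattered, then $\mathfrak M_N\ge\varepsilon/2$.

(ii) We have $\mathfrak M_N\le\mathfrak G_N$, and $N^*(\varepsilon)\lesssim\varepsilon^{-2}\log(2\mathcal N(\varepsilon/4))$ for $0<\varepsilon\le1$.

*Proof.* For (i), take $\mathcal P$ uniform on $2N$ of the inputs and choose their labels independently and uniformly from $\frac12\pm\varepsilon$. A test input is unseen with probability at least $1/2$. On that event, any prediction has expected loss at least $\varepsilon$.

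For (ii), a learner that returns a member of $\mathcal F$ fitting the sample has expected risk at most $\mathfrak G_N$. Hoeffding's maximal inequality on an $\varepsilon/4$-net gives
$$\mathfrak G_N\le\varepsilon/2+\sqrt{\log(2\mathcal N(\varepsilon/4))/(2N)}.\qquad\square$$

*Proof of Theorem 2.* Apply Theorem 1(b) at scale $\min\{\varepsilon_0,b_d\kappa N^{-1/(2d)}\}$, with $b_d>0$ small enough that the shattered set has at least $2N$ elements. Lemma 5(i) gives the lower bound on $\mathfrak M_N$.

The loss functions $|\hat f-f|$ take values in $[0,1]$ and have covering numbers at most $\mathcal N$. Symmetrization and the truncated entropy integral (Dudley, 1967; see Bartlett et al., 2017) give, for $0<a\le1$,
$$\mathfrak G_N\lesssim a+N^{-1/2}\int_a^1\sqrt{\log(2\mathcal N(t))}\,dt\lesssim a+N^{-1/2}\int_a^1(\bar\kappa/t)^d\,dt.$$
Taking $a=\min\{1,\bar\kappa N^{-1/(2d)}\}$ gives the upper bound.

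The bounds on $N^*(\varepsilon)$ follow from Lemma 5, using Theorem 1(a) at scale $\varepsilon/4$ and Theorem 1(b) at scale $4\varepsilon$. $\square$

## D Technical Details for Theorem 3

By Lemma 5, it suffices to bound $\log\mathcal N(\varepsilon)$ and to construct $\varepsilon$-shattered sets, for each sufficiently small fixed $\varepsilon$.

### D.1 Upper bound for the recurrence

Use Lemma 1 with $\ell=L$ and $\eta=\rho/L$. Extend $g$ as in Lemma 2, and record $g(p,e(x))$ for $p\in A$ and $x\in\mathcal I$, rounded down to $\eta\mathbb Z^d$. The logarithm of the number of records is
$$\lesssim|\mathcal I|\,\rho^{-d}L^{(d-1)/2}\log(4L/\rho).$$
Two processors with the same record satisfy
$$|g(u,e(x))-g'(u',e(x))|\le\max\{|u-u'|,4\sqrt d\rho\}+2\sqrt d\rho/L.$$
On a common input, their final states therefore differ by at most $6\sqrt d\rho$. Take $\rho=\varepsilon/(12\sqrt d)$ and cover the read-outs as before.

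### D.2 Lower bound for the recurrence

Call two tokens with distinct encodings $0$ and $1$. Rotate coordinates so that $e(0)=(0,z_0)\in\mathbb R\times\mathbb R^{d-1}$. Put
$$\lambda=2^{-1/(d-1)},\qquad\zeta=\min\Big\{|e(1)-e(0)|,\frac{1-\lambda}2\Big\},\qquad a=\frac{4\varepsilon}L,$$
and assume $\varepsilon\le(1-\lambda)/8$. Let $S$ be the cyclic coordinate shift of $\mathbb R^{d-1}$, and let $\mathbf b$ be the first basis vector of that space. With $\xi(v)=\min\{1,|v-e(0)|/|e(1)-e(0)|\}$, define
$$g((s,z),v)=\Pi\big((1-1/L)s+\psi(z),\ \lambda Sz+\zeta\,\xi(v)\mathbf b\big).$$
Here $\psi$ is any function with $|\psi|\le a$ and Lipschitz constant at most $\sqrt{(1-\lambda^2)/L}$.

This map is $1$-Lipschitz in $v$ by the choice of $\zeta$. It is $1$-Lipschitz in $(s,z)$ because convexity of the square gives
$$\big|(1-\tfrac1L)(s-s')+\psi(z)-\psi(z')\big|^2\le|s-s'|^2+L|\psi(z)-\psi(z')|^2\le|s-s'|^2+(1-\lambda^2)|z-z'|^2.$$
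Starting from $e(0)$, all later states satisfy $|s_t|\le aL\le(1-\lambda)/2$ and $|z_t|\le\lambda+\zeta\le(1+\lambda)/2$. The projection is thus never active.

Let $J$ be the largest integer for which $\mu=\zeta2^{-J}/4$ satisfies $a/\mu\le\sqrt{(1-\lambda^2)/L}$. Then $2^J\asymp\sqrt L$. Put $p=(d-1)J$. For a $p$-periodic sequence $w\in\{0,1\}^{\mathbb Z}$, define
$$\bar z_t(w)=\zeta\sum_{i\ge0}\lambda^iw_{t-i}S^i\mathbf b,\qquad Z_w=\{\bar z_t(w):t\in\mathbb Z\}.$$
For $0\le i\le d-2$, the coordinate of $\bar z_t(w)$ along $S^i\mathbf b$ is $2\zeta\lambda^in_i/(2^J-1)$. Here $n_i$ is the integer with binary digits $w_{t-i-j(d-1)}$, $0\le j<J$. Different windows $(w_t,\dots,w_{t-p+1})$ therefore give points at distance at least $4\mu$.

Choose one sequence $w$ from each class under shifts. There are at least $2^p/p\gtrsim L^{(d-1)/2}/\log L$ classes, and their sets $Z_w$ are pairwise at distance at least $4\mu$. Given signs $\sigma_w$, put
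$$\psi(z)=a\sum_w\sigma_w\min\big\{1,\ (2-\operatorname{dist}(z,Z_w)/\mu)_+\big\}.$$
This function is bounded by $a$, and it is $(a/\mu)$-Lipschitz by gluing.

On the input $(0,w_1,\dots,w_{L-1})$, we have $|z_t-\bar z_t(w)|\le2\lambda^t$. Hence $\psi(z_t)=\sigma_wa$ for all $t\ge t_0$, where $t_0=O(\log L)$. In the sum
$$s_{L-1}=\sum_{t=0}^{L-2}(1-1/L)^{L-2-t}\psi(z_t),$$
every weight lies in $[1/3,1]$. For large $L$, it follows that
$$\sigma_ws_{L-1}\ge a\big((L-1-t_0)/3-t_0\big)\ge aL/4=\varepsilon.$$
The read-out $h(s,z)=\frac12+\max\{-\varepsilon,\min\{s,\varepsilon\}\}$ shows that these inputs are $\varepsilon$-shattered. This proves part (a). $\square$

### D.3 The balanced tree

The upper bound follows from Theorem 2 and Proposition 2. For the lower bound, use the notation of Appendix B.2, now with $\Phi=\Pi$. Take the $d+3$ encodings
$$0,\quad v^*,\quad -v^*,\quad \tfrac r2\mathbf b_1,\ \dots,\ \tfrac r2\mathbf b_d.$$
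We show that shallow subtrees can compute all the table addresses we need.

Let $t(v)$ be $16\langle v+v^*,\mathbf b_1\rangle$ clipped to $[0,1]$, and put $K'(u,v)=(t(v)-1)\pi(u)$. This is an instruction. Indeed, $|\pi(u)|\le1/32$, and $u+K'(u,v)$ is a convex combination of the $1$-Lipschitz maps $u$ and $u-\pi(u)$. The processor $g_\sigma$ then satisfies
$$g_\sigma\big(u,\,-v^*+\tfrac t{16}\mathbf b_1\big)=tu\qquad(u\in Q,\ 0\le t\le1).$$
By (5), the second argument is obtained by adding $rt\,\mathbf b_1$ to $-v^*$ exactly $2d$ times. We can thus compute $tu$ from $u$ and $rt\,\mathbf b_1$ in depth $O_d(1)$.

Put $J_0=\lceil\log_2(L/\varepsilon)\rceil$. Balanced products compute each $r2^{-j}\mathbf b_i$, for $1\le j\le J_0$, in depth $O_d(\log J_0)$. Balanced sums then compute every point of $r2^{-J_0}\mathbb Z^d\cap[0,r)^d$, and its translate by $v^*$, in depth at most some $l_0=O_d(\log J_0)$.

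These computations never activate $K_\sigma$, since every second argument either has norm at most $1/4$ or lies within $1/16$ of $-v^*$. Using $g_\sigma(u,0)=u$, we can pad each computation to a complete tree of height $l_0$.

There are $n=L/2^{l_0+1}\ge L/(\log L)^{O_d(1)}$ nodes at level $l_0+1$. Take $\ell=1$ and $a=\varepsilon/n$, with $\varepsilon\le\varepsilon_0$. Choose $J$ with $6a\le r2^{-J}<12a$; then $1\le J\le J_0$. Let $\Omega$ consist of the points $(u_0,v_0)\in W$ for which $u_0$ and $v_0-v^*$ lie in $r2^{-J}\mathbb Z^d$. This set is $6a$-separated, and $|\Omega|\gtrsim a^{-2d}\ge n^{2d}$.

For $\omega=(u_0,v_0)\in\Omega$, choose the input so that the two parents of every node at level $l_0+1$ output $u_0$ and $v_0$. By (6), each such node outputs $\sigma_\omega a\mathbf b_1$. By (5), the sink holds their sum $\sigma_\omega\varepsilon\mathbf b_1$. With the read-out of Appendix B.3, these $|\Omega|\ge L^{2d}/(\log L)^{O_d(1)}$ inputs are $\varepsilon$-shattered. This proves part (b). $\square$
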